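\documentclass[aps,pra,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,braket}

\begin{document}

\title{Causality limits on charging an Ising spin pair quantum battery with uncertain coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how well one pulse of unrestricted duration can charge a pair of spins-$1/2$ whose Ising coupling is only known to lie in a compact set $K$ of positive values. The drive is a resonant transverse field with a real envelope $\Omega(t)$. We show that for any bound $|\Omega|\leq\Omega_0$, full charging can be approached uniformly on $K$ if and only if the Lebesgue measure $|K|$ is zero. Otherwise the smallest worst-case fraction of missing energy is asymptotic to $(\pi|K|/2\Omega_0)^2$ for large $\Omega_0$, and for an interval we determine it within universal factors at every $\Omega_0$. With no amplitude bound we solve the minimum pulse energy problem exactly: the infimum of $\int\Omega^2dt$ which guarantees a mean fraction $\sin^2\gamma$ of up spins on $K$ is $(16/\pi)|K|\gamma\tan\gamma$. Surprisingly, a third spin removes the obstruction. For an odd number $N\geq3$ of spins, arbitrarily weak pulses approach full charging uniformly on any compact set of connected networks with non-negative couplings. On every connected graph with $N\geq3$ they do so on a neighborhood of generic couplings.
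\end{abstract}

\maketitle

\section{Introduction}

A quantum battery is a quantum system in which energy is deposited for later use \cite{Alicki,Campaioli}. Interacting spins are among the standard models \cite{Le}, and optimal control has been used to design their charging fields \cite{Mazzoncini}. Evangelakos, Paspalakis and Stefanatos \cite{EPS} studied two Ising-coupled spins driven by a bounded resonant field with a real envelope. They reduced the pair to an effective qubit and found fast pulse-sequences for full charging. Phase modulation was treated in Ref.~\cite{EPS2}. An unusual feature of the reduction in Ref.~\cite{EPS} is that the empty and the full battery correspond to the same point of the Bloch sphere. They differ only in the global phase of the effective qubit, whose detuning is the coupling $J$.

In practice $J$ is uncertain, or varies from cell to cell. For population transfer such a spread can usually be overcome by longer pulses. This is the subject of ensemble control \cite{Li,Beauchard}, which has been established with one bounded real control for qubits \cite{Robin} and for nondegenerate multilevel systems with separated transition frequencies \cite{Liang}. For batteries, chirped charging \cite{Yuan} and charging with an uncertain drive \cite{Twist} were considered recently. Phases are harder to protect. Jandura, Thompson and Pupillo \cite{Jandura} proved that a Rydberg blockade gate cannot be insensitive to detuning at first order, because the derivative of its phase is a dwell time; see also Ref.~\cite{Bataille}. That statement concerns a derivative at one point. It does not exclude ever longer pulses whose error tends to zero over a whole band.

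In this work we ask how much energy can be guaranteed in the battery of Ref.~\cite{EPS} when $J$ ranges over a compact set $K$ of positive values and time is free. We find a limit which no duration can overcome. For bounded amplitude the deficit stays away from zero exactly when $K$ has positive measure, and we obtain its sharp strong-field asymptotics. For unbounded amplitude we obtain in closed form the least pulse energy for a prescribed fraction of up spins or a prescribed probability of full charging. We then show that the pair is exceptional: it is the only connected graph of two or more spins on which no open set of positive couplings can be charged to arbitrary accuracy by bounded pulses. To our knowledge these questions have not been studied before. All results refer to a resonant carrier and a real envelope.

The limit comes from causality and is a relative of the Bode--Fano bound of circuit theory \cite{Fano}. We borrow the idea of composing a passive response with an auxiliary analytic function from the sum rules of Refs.~\cite{Gustafsson,Bernland}. For attainability we use pulse design by inverse scattering \cite{Rourke,Epstein}, where minimum energy is known for a prescribed Bloch vector profile. Here the Bloch vector is not prescribed, and the objective depends on the global phase.

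Section~\ref{sec:problem} formulates the problem and Sec.~\ref{sec:causal} derives the basic inequality. We apply it to the pulse energy in Sec.~\ref{sec:energy} and to bounded control in Sec.~\ref{sec:bounded}. Larger batteries are treated in Sec.~\ref{sec:many}, examples are given in Sec.~\ref{sec:examples}, and Sec.~\ref{sec:conclusion} concludes.

\section{Charging a spin pair with uncertain coupling as an ensemble control problem}
\label{sec:problem}

The battery Hamiltonian is ($\hbar=1$)
\begin{equation}
\hat H_0=\frac{\Omega_z}{4}(\sigma_{1z}+\sigma_{2z})+\frac J2\sigma_{1z}\sigma_{2z},\qquad 0<J<\frac{\Omega_z}{2}.
\end{equation}
The transverse field rotates at the resonant frequency $\Omega_z/2$. In the rotating frame, up to a constant,
\begin{equation}
\label{H}
\hat H(t)=\frac J2(\sigma_{1z}\sigma_{2z}-1)+\frac{\Omega(t)}{4}(\sigma_{1x}+\sigma_{2x}).
\end{equation}
A \emph{pulse} is a bounded measurable real function $\Omega(t)$ on an interval $[0,T]$ of any finite length.

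We recall the reduction of Ref.~\cite{EPS}, in a different normalization. Let $c_0,c_1,c_2$ be the amplitudes of $\ket{00}$, $(\ket{01}+\ket{10})/\sqrt2$ and $\ket{11}$, starting from the spin-down state $c_0=1$. The difference $c_0-c_2=1$ is conserved, while $A=c_0+c_2$ and $B=i\sqrt2c_1$ obey
\begin{equation}
\label{AB}
\dot A=-uB,\qquad \dot B=uA+iJB,\qquad u=\Omega/2,
\end{equation}
with $A(0)=1$, $B(0)=0$. Write $a(J)=A(T)$. The stored energy is $\Delta E=(\Omega_z/2-J)|c_1|^2+\Omega_z|c_2|^2$. Hence $\Delta E/\Omega_z$ equals
\begin{equation}
\label{Q}
Q_\chi=\frac{1-\Re a}{2}-\chi\frac{1-|a|^2}{2}
\end{equation}
at $\chi=J/\Omega_z$, and full charging means $a=-1$. We also use $Q_\chi$ with a fixed weight $\chi\in[0,1/2]$. In particular $Q_0$ is the mean fraction of up spins, $Q_{1/2}=|c_2|^2$ is the probability of full charging, and
\begin{equation}
\label{sandwich}
Q_{1/2}\leq\Delta E/\Omega_z\leq Q_0,
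\end{equation}
with equalities when $|a|=1$.

Let $K\subset(0,\Omega_z/2)$ be a nonempty compact set of Lebesgue measure $|K|$. We study the least pulse energy for a charging level $q\in(0,1)$, and the least deficit under an amplitude bound,
\begin{align}
\mathcal E_*(K,q,\chi)&=\inf\Big\{\int_0^T\Omega^2dt:\ Q_\chi(J)\geq q\ \text{for all }J\in K\Big\},\\
\varepsilon_*(K,\Omega_0)&=\inf_{|\Omega|\leq\Omega_0}\ \max_{J\in K}\Big(1-\frac{\Delta E}{\Omega_z}\Big).
\end{align}
Both infima run over all durations.

\section{Derivation of a causality inequality}
\label{sec:causal}

Fix a pulse with energy $\mathcal E=\int\Omega^2dt>0$ and let $J$ be complex. The function $a$ is entire, and $a(-\bar J)=\overline{a(J)}$. Since
\begin{equation}
\frac{d}{dt}\left(|A|^2+|B|^2\right)=-2\,\Im J\,|B|^2,
\end{equation}
we have $|A|\leq1$ for $\Im J\geq0$. At $J=iy$ with $y>0$, Eq.~(\ref{AB}) gives
\begin{equation}
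B(t)=\int_0^te^{-y(t-t')}u(t')A(t')\,dt',\qquad 1-A(t)=\int_0^tuB\,dt'.
\end{equation}
As $y\to\infty$, $B=O(1/y)$, so $A\to1$ uniformly. The kernel $ye^{-yt}$ is an approximate identity, so $yB\to u$ in $L^2$. This recovers the familiar trace formula
\begin{equation}
\label{trace}
\lim_{y\to\infty}y\,[1-a(iy)]=\mathcal E/4.
\end{equation}
Thus $a$ is not constant, and $|a|<1$ in the open upper half-plane. The function
\begin{equation}
h=i\,\frac{1-a}{1+a}
\end{equation}
therefore maps this half-plane into itself, and Eq.~(\ref{Q}) becomes
\begin{equation}
\label{Qh}
1-Q_\chi=\frac{1+(1+2\chi)\Im h}{|h+i|^2}.
\end{equation}

We parametrize the charging level by $\gamma\in(0,\pi/2)$ and set
\begin{equation}
\label{params}
q=\sin^2\gamma,\qquad s=\tan\gamma,\qquad \beta=\arg\left(e^{2i\gamma}-2\chi\right)\in(0,\pi).
\end{equation}
Then $2s\cot\beta=1-s^2-2\chi(1+s^2)$, and by Eq.~(\ref{Qh}) the condition $Q_\chi\geq q$ reads $s^2-|h|^2\leq2s\cot\beta\,\Im h$. Now consider the angle
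\begin{equation}
V=\arg\frac{s+h}{s-h}=\arg\left(s^2-|h|^2+2is\,\Im h\right)\in[0,\pi].
\end{equation}
For $\Im h\geq0$ and $h\neq\pm s$ we have obtained
\begin{equation}
\label{equiv}
Q_\chi\geq q\quad\Longleftrightarrow\quad V\geq\beta .
\end{equation}

As a function of $J$, $V$ is bounded and harmonic in the upper half-plane. It extends continuously to the real axis outside the discrete set where $h=\pm s$ or $h=\infty$. It is therefore the Poisson integral of its boundary values. If $Q_\chi\geq q$ on $K$, these values are at least $\beta$ almost everywhere on $K\cup(-K)$, and they are non-negative elsewhere. Consequently
\begin{equation}
V(iy)\geq\beta\,w(y),\qquad w(y)=\frac2\pi\int_K\frac{y\,dJ}{J^2+y^2}.
\end{equation}
Since $a(iy)$ is real, $V(iy)=2\arctan(|h(iy)|/s)$. We conclude that \emph{every pulse with $Q_\chi\geq\sin^2\gamma$ on $K$ satisfies}
\begin{equation}
\label{master}
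\frac{1-a(iy)}{1+a(iy)}\geq\tan\gamma\,\tan\frac{\beta\,w(y)}{2}\qquad\text{for all }y>0.
\end{equation}
The duration does not appear in this inequality.

\section{Minimum pulse energy}
\label{sec:energy}

Let $y\to\infty$ in Eq.~(\ref{master}). By Eq.~(\ref{trace}), $y$ times the left side tends to $\mathcal E/8$, while $yw(y)\to2|K|/\pi$. Thus $\mathcal E\geq8|K|s\beta/\pi$.

Equality would require $V=\beta$ on $K\cup(-K)$ and $V=0$ on the rest of the real axis. This determines the response,
\begin{equation}
\label{extremal}
h=s\tanh\frac{\beta\Phi}{2},\qquad \Phi(J)=\frac1\pi\int\frac{\rho(x)\,dx}{x-J},
\end{equation}
with $\rho$ the indicator function of $K\cup(-K)$. In Appendix~\ref{app:ist} we smooth $\rho$ and construct real pulses which reach level $q$ on $K$ with energy arbitrarily close to the bound. Hence, \emph{for every compact $K$, every $\gamma\in(0,\pi/2)$ and every fixed $\chi\in[0,1/2]$,}
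\begin{equation}
\label{energy}
\mathcal E_*(K,\sin^2\gamma,\chi)=\frac8\pi\,|K|\,\tan\gamma\,\arg\left(e^{2i\gamma}-2\chi\right).
\end{equation}

The result depends on the measure of $K$ alone, and not on its position or shape. The last factor is $2\gamma$ for the fraction of up spins and $\gamma+\pi/2$ for the probability of full charging. By Eq.~(\ref{sandwich}), these two cases enclose the least pulse energy which guarantees $\Delta E\geq(1-\varepsilon)\Omega_z$ on $K$. For $|K|>0$ that energy is therefore asymptotic to $8|K|/\sqrt\varepsilon$ as $\varepsilon\to0$.

\section{Charging limit for bounded control}
\label{sec:bounded}

We now impose $|\Omega|\leq\Omega_0$ and bound the left side of Eq.~(\ref{master}). For $J=iy$, system (\ref{AB}) is real. Writing $A=r\cos\theta$ and $B=r\sin\theta$, with $\theta$ continuous and $\theta(0)=0$, we get
\begin{equation}
\dot\theta=u-y\sin\theta\cos\theta,\qquad \frac{d}{dt}\ln r=-y\sin^2\theta .
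\end{equation}
For $0<y<\Omega_0$ define
\begin{equation}
I(\theta)=\int_0^{|\theta|}\frac{y\sin^2\vartheta\,d\vartheta}{\Omega_0/2-y\sin\vartheta\cos\vartheta}.
\end{equation}
The denominator is positive, and at $\vartheta=|\theta|$ it bounds $d|\theta|/dt$ from above. So $\ln r+I(\theta)$ does not increase, and $r\leq e^{-I(\theta)}$. Equality holds for the constant control $\Omega=\Omega_0$, under which $\theta$ runs through all positive values. Every negative value of $A$ is thus at least as large as some value reached with the constant control. That control gives the damped oscillator $\ddot A+y\dot A+\Omega_0^2A/4=0$ with $A(0)=1$, $\dot A(0)=0$, whose lowest value is its first minimum. Therefore
\begin{equation}
\label{undershoot}
a(iy)\geq-\exp\left(-\frac{\pi y}{\sqrt{\Omega_0^2-y^2}}\right),\qquad 0<y<\Omega_0 .
\end{equation}
For $y\geq\Omega_0$ we apply Eq.~(\ref{undershoot}) with a larger amplitude bound decreasing to $y$, and find $a(iy)\geq0$.

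Suppose that the deficit on $K$ is at most $\varepsilon=\cos^2\gamma$. By Eq.~(\ref{sandwich}), Eq.~(\ref{master}) holds with $\chi=0$, that is, with $\beta=2\gamma$. Combining it with Eq.~(\ref{undershoot}) gives
\begin{equation}
\label{strong}
\cot\gamma\geq\tan[\gamma w(y)]\,\tanh\frac{\pi y}{2\sqrt{\Omega_0^2-y^2}},\qquad 0<y<\Omega_0 .
\end{equation}
For $y\geq\Omega_0$ the hyperbolic tangent is replaced by $1$, so $\gamma[1+w(y)]\leq\pi/2$ and
\begin{equation}
\label{floor}
\varepsilon_*(K,\Omega_0)\geq\sin^2\left[\frac\pi2\,\frac{w(y)}{1+w(y)}\right],\qquad y\geq\Omega_0 .
\end{equation}
This is positive whenever $|K|>0$.

We next construct protocols to compare with these bounds. A weak off-resonant tone changes the phase of $a$ through the Stark shift. Let $\mathcal C$ be the cone of finite sums
\begin{equation}
\label{cone}
\psi(J)=\sum_k\frac{p_kJ}{\nu_k^2-J^2},\qquad p_k\geq0,\quad \nu_k\in[0,\infty)\setminus K .
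\end{equation}
Appendix~\ref{app:tones} shows that, by appending tones of arbitrarily small amplitude to a pulse, we can multiply $a$ by $e^{i\psi}$ for any $\psi\in\mathcal C$, with arbitrarily small uniform error on $K$. By partial fractions, $\mathcal C$ consists exactly of the odd real rational functions which vanish at infinity, have no pole in $K$, and have non-negative imaginary part in the upper half-plane.

Cover $K$ by a finite union $K'$ of disjoint compact intervals in $(0,\infty)$, with total length $L$ as close to $|K|$ as we wish. Let $[l_j,m_j]$ be the intervals of $K'\cup(-K')$ and define
\begin{equation}
Z(J)=\prod_j\frac{J-m_j}{J-l_j},\qquad J+\psi_L(J)=L\,\frac{1+Z(J)}{1-Z(J)} .
\end{equation}
This is one of Boole's measure-preserving maps \cite{Boole}. In the upper half-plane $\arg Z$ is the total angle subtended by the intervals, so both $Z$ and $J+\psi_L$ have positive imaginary part. Also $Z(-J)=1/Z(J)$ and $Z=1-2L/J+O(J^{-2})$, so $J+\psi_L$ is odd and asymptotic to $J$. Finally $Z<0$ inside the intervals. It follows from the partial fraction expansion that
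\begin{equation}
\label{boole}
\psi_L\in\mathcal C,\qquad |J+\psi_L(J)|\leq L\quad\text{on }K.
\end{equation}

Suppose first that $|K|=0$. Then $\psi_L\to-J$ uniformly on $K$ as $L\to0$. Take $g_\nu=J/(\nu^2-J^2)$ with $\nu>\max K$. For small $L$ the composition $g_\nu\circ\psi_L$ lies in $\mathcal C$ by the characterization above, and it tends to $-g_\nu$. The closure of $\mathcal C$ in $C(K)$ thus contains the closed linear span of the $g_\nu$. Expansion in $1/\nu^2$ shows that this span contains all odd polynomials, which are dense because $K\subset(0,\infty)$. We can therefore make $\psi$ close to $\pi$, and $a$ close to $-1$. Together with Eq.~(\ref{floor}), this proves that \emph{for every $\Omega_0>0$,}
\begin{equation}
\label{iff}
\varepsilon_*(K,\Omega_0)=0\quad\Longleftrightarrow\quad|K|=0 .
\end{equation}

For general $K$ and large $\Omega_0$, start with a bang pulse of duration $T=2\pi/\Omega_0$. With $\omega=\sqrt{\Omega_0^2+J^2}$, it gives
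\begin{equation}
a=e^{iJT/2}\left(\cos\frac{\omega T}{2}-i\frac J\omega\sin\frac{\omega T}{2}\right)=-e^{i\pi J/\Omega_0}+O(\Omega_0^{-3}).
\end{equation}
Append the tones for $\pi\psi_L/\Omega_0$. By Eq.~(\ref{boole}), and letting $L\to|K|$,
\begin{equation}
\varepsilon_*\leq\left(\frac{\pi|K|}{2\Omega_0}\right)^2+O(\Omega_0^{-3}).
\end{equation}
In particular $\gamma\to\pi/2$ for nearly optimal pulses. Equation (\ref{strong}) at fixed $y$ then gives $\liminf\Omega_0\sqrt{\varepsilon_*}\geq(\pi y/2)\tan[\pi w(y)/2]$, and the right side tends to $\pi|K|/2$ as $y\to\infty$. Thus \emph{a bang pulse followed by weak tones is asymptotically optimal, and for every compact $K$,}
\begin{equation}
\label{asymptotic}
\lim_{\Omega_0\to\infty}\Omega_0^2\,\varepsilon_*(K,\Omega_0)=\frac{\pi^2}{4}|K|^2 .
\end{equation}

We close this section with an interval $K=[J_1,J_2]$ at arbitrary $\Omega_0$. The transparency pulse $\Omega=2\eta\,\mathrm{sech}\,\eta t$ \cite{McCall}, with $\eta=\Omega_0/2$, has on the whole time axis the solution
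\begin{equation}
A=\frac{J-i\eta\tanh\eta t}{J+i\eta},\qquad B=\frac{i\eta\,\mathrm{sech}\,\eta t}{J+i\eta}.
\end{equation}
Its truncations therefore approach $a=-e^{i\phi(J)}$, where $\phi(J)=2\arctan(2J/\Omega_0)$. Append a weak constant field, $\psi=-p/J$. The function $\phi-p/J$ is increasing, and we choose $p>0$ so that its values at $J_1$ and $J_2$ are opposite. This gives
\begin{equation}
\label{sech}
\varepsilon_*\leq\sin^2\frac d2,\qquad d=\frac{J_2\phi(J_2)-J_1\phi(J_1)}{J_1+J_2}.
\end{equation}
Put $M=\max(\Omega_0,J_2)$ and $x=(J_2-J_1)/M<1$. Concavity gives $\phi(J_1)\geq\phi(J_2)J_1/J_2$, so $d\leq\phi(J_2)(J_2-J_1)/J_2\leq4x$. On the other hand $w(M)\geq x/\pi$, so Eq.~(\ref{floor}) gives $\sqrt{\varepsilon_*}\geq\sin[\pi x/(2\pi+2)]\geq0.37x$. Hence, \emph{for every interval and every $\Omega_0$,}
\begin{equation}
\label{interval}
\frac18\left[\frac{J_2-J_1}{\max(\Omega_0,J_2)}\right]^2\leq\varepsilon_*\leq4\left[\frac{J_2-J_1}{\max(\Omega_0,J_2)}\right]^2 .
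\end{equation}

\section{Batteries with more than two spins}
\label{sec:many}

For $N$ spins with couplings $\mathbf J=(J_{il})$, Eq.~(\ref{H}) becomes
\begin{equation}
\hat H=\hat D+\frac{\Omega(t)}{4}\hat X,\qquad \hat D=\sum_{i<l}\frac{J_{il}}{2}(\sigma_{iz}\sigma_{lz}-1),\qquad \hat X=\sum_i\sigma_{ix}.
\end{equation}
Let $\ket S$ be the state in which exactly the spins of the set $S$ are up. Then $\hat D\ket S=-E(S)\ket S$, where $E(S)=\sum_{i\in S,\,l\notin S}J_{il}$. The global flip $\hat\Pi=\prod_i\sigma_{ix}$ commutes with $\hat H$ and maps the empty state $\ket\emptyset$ to the full state. We call a compact set $K$ of couplings \emph{chargeable} if, for all $\Omega_0>0$ and $\varepsilon>0$, one pulse with $|\Omega|\leq\Omega_0$ reaches the full state with probability at least $1-\varepsilon$ for all $\mathbf J\in K$.

Assume that every $\mathbf J\in K$ has non-negative entries and that its positive entries form a connected graph. The graph may vary over $K$. By compactness, $E(S)\geq e_0>0$ on $K$ for all nonempty proper subsets $S$. Let $f(t)=\sum_\nu f_\nu e^{-i\nu t}$ be a real trigonometric polynomial with frequencies $|\nu|<e_0/N$, and apply $\Omega=4\delta f$ for a time $\tau/\delta^N$. Appendix~\ref{app:tones} shows that on the span of the empty and full states the propagator is $e^{-i\tau\kappa\hat\Pi}$, up to a phase and an error $O(\delta)$ uniform on $K$. The real $N$-photon rate is
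\begin{equation}
\label{kappa}
\kappa(f;\mathbf J)=\sum_{\nu_1+\dots+\nu_N=0}f_{\nu_1}\cdots f_{\nu_N}\sum_{S_1\subset\dots\subset S_{N-1}}\ \prod_{j=1}^{N-1}\frac{1}{E(S_j)+\nu_1+\dots+\nu_j},
\end{equation}
where the inner sum runs over the $N!$ chains with $|S_j|=j$.

The angles $\tau\kappa$ add under concatenation. For odd $N$ we have $\kappa(-f)=-\kappa(f)$, so the available angles form a linear subspace of $C(K)$. It suffices to show that the constant $\pi/2$ lies in its closure. By the Hahn--Banach and Riesz theorems, we must show that a real signed measure $\mu$ on $K$ which annihilates every $\kappa(f;\cdot)$ has $\mu(K)=0$.

The integral $\int\kappa\,d\mu$ is a homogeneous polynomial of degree $N$ in $f$. If it vanishes, so does its polarization, also on complex combinations of admissible $f$. Evaluating the polarization on $e^{-i\nu_1t},\dots,e^{-i\nu_Nt}$ gives $\int F\,d\mu=0$, where
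\begin{equation}
F(\boldsymbol\nu;\mathbf J)=\sum_{\sigma}\sum_{S_1\subset\dots\subset S_{N-1}}\ \prod_{j=1}^{N-1}\frac1{E(S_j)+\nu_{\sigma(1)}+\dots+\nu_{\sigma(j)}} .
\end{equation}
Here $\sigma$ runs over permutations, $\sum_n\nu_n=0$ and $|\nu_n|<e_0/N$. On the complex hyperplane $\sum_n\nu_n=0$ the integral is analytic in the tube $|\Re\nu_n|<e_0/N$. It therefore vanishes at all its imaginary points $\boldsymbol\nu=i\mathbf k$ as well.

At these points $F$ is a Fourier transform. Set $t_N=0$ and define on $\mathbb R^{N-1}$
\begin{equation}
G(\mathbf t;\mathbf J)=\sum_{\sigma'}\exp\Big(-\sum_{i<l}J_{il}\,|t_{\sigma'(i)}-t_{\sigma'(l)}|\Big),
\end{equation}
again with a sum over permutations. Consider the sector $t_{\sigma(1)}<\dots<t_{\sigma(N)}$, with consecutive gaps $x_1,\dots,x_{N-1}$. There $G$ is the sum over all chains of $\exp[-\sum_jx_jE(S_j)]$, and $\sum_nk_nt_n=-\sum_jx_j(k_{\sigma(1)}+\dots+k_{\sigma(j)})$. Integrating over the gaps and summing over sectors gives
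\begin{equation}
\int e^{i\sum_nk_nt_n}\,G(\mathbf t;\mathbf J)\,d\mathbf t=F(i\mathbf k;\mathbf J).
\end{equation}
Thus the continuous integrable function $\int G\,d\mu$ has zero Fourier transform, and vanishes everywhere. At $\mathbf t=0$ it equals $N!\,\mu(K)$. We have proved that \emph{for odd $N\geq3$, every compact set of connected networks with non-negative couplings is chargeable.} No separation of transition frequencies is needed.

For even $N$, reversing the field does not reverse $\kappa$. We can instead flip the spins one at a time by weak chirps, in the manner of Refs.~\cite{Robin,Liang}. The theorem of Ref.~\cite{Liang} does not apply directly, because every level $\ket S$ is degenerate with $\hat\Pi\ket S$. Appendix~\ref{app:chirp} shows that this degeneracy is harmless once $N\geq3$. It follows that \emph{on any connected graph with $N\geq3$, every choice of positive edge couplings outside a finite union of hyperplanes has a chargeable neighborhood.} By Eq.~(\ref{iff}), the pair has no chargeable neighborhood at all.

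\section{Examples}
\label{sec:examples}

Take a pair with $K=[0.9J_0,1.1J_0]$ and the bounds $\Omega_0/J_0=2.5,4,6$ used in Ref.~\cite{EPS}. Equation (\ref{strong}) with $y=0.6\,\Omega_0$ shows that every pulse leaves a worst-case deficit of at least about $0.53\%$, $0.32\%$ and $0.17\%$, respectively. The protocol of Eq.~(\ref{sech}) approaches about $1.3\%$, $0.74\%$ and $0.39\%$.

For wide bands the loss is severe. If $J_2/\max(J_1,\Omega_0)\to\infty$, we can choose $y\geq\Omega_0$ with $w(y)\to1$, and the right side of Eq.~(\ref{floor}) tends to $1/2$. In this limit no pulse guarantees more than half of the capacity. A chain of three spins, with both couplings varying independently over any one of these bands, can be charged as accurately as desired.

Finally, by Eq.~(\ref{energy}), fractions $0.5$, $0.99$ and $0.9999$ of up spins cost pulse energies $4|K|$, $74.5|K|$ and $795|K|$. Inverting the effective qubit, so that $|a|^2\leq\varepsilon$ on $K$, costs only $(4/\pi)|K|\ln(1/\varepsilon)$ according to the minimum energy formula for selective pulses \cite{Epstein}. This is $5.9|K|$ and $11.7|K|$ for $\varepsilon=10^{-2}$ and $10^{-4}$. The cost of controlling the population is linear in the number of accurate digits, while the cost of controlling the global phase is exponential in it.

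\section{Conclusion}
\label{sec:conclusion}

For a resonant drive with a real envelope, causality prevents an Ising spin pair from being fully charged over a band of couplings by bounded pulses of any duration. We found the sharp strong-field deficit, its order of magnitude for every interval, and the exact cost in pulse energy when the amplitude is free. The obstruction is absent for connected networks of an odd number of spins with non-negative couplings, and near generic couplings on every connected graph with at least three spins. We have not determined the exact value of $\varepsilon_*$ at finite $\Omega_0$, nor whether arbitrary compact sets of connected networks are chargeable for even $N\geq4$. The constructions use long pulses, and we have made no attempt to optimize their duration.

\appendix

\section{Pulses approaching the minimum energy}
\label{app:ist}

We use the inverse scattering theorem for the focusing Zakharov--Shabat system (Ref.~\cite{FT}, Part I, Chaps.~I and II) in the following form. For a complex Schwartz function $u$, solve $\dot A=-\bar uB$, $\dot B=uA+iJB$ with $(A,e^{-iJt}B)\to(1,0)$ as $t\to-\infty$. Let $a$ and $b$ be the limits of $A$ and $e^{-iJt}B$ as $t\to+\infty$. Then $a$ is analytic in the upper half-plane, continuous up to the real axis, and tends to $1$ at infinity, while $|a|^2+|b|^2=1$ on the real axis. Now prescribe a Schwartz function $b$ with $|b|<1$, finitely many distinct points $\zeta_j$ of the open upper half-plane, and nonzero constants $b_j$. The theorem states that exactly one Schwartz function $u$ has this $b$, has simple zeros of $a$ at the $\zeta_j$ and no others, and satisfies $e^{-i\zeta_jt}B\to b_j$ at $J=\zeta_j$.

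Replacing $u$ by $\bar u$ changes these data to $\overline{b(-J)}$, $-\bar\zeta_j$ and $\bar b_j$. By uniqueness, $u$ is real if $b$ is real and even, the set of zeros is invariant under $\zeta\mapsto-\bar\zeta$, and all $b_j=1$.

Choose $K'\supset K$ as in Sec.~\ref{sec:bounded}. Let $\xi$ be a smooth even function which equals $1$ on $K'\cup(-K')$, falls monotonically to $0$ in adjacent layers of small width $\ell$, and vanishes elsewhere. Use $\rho=\xi^2$ in Eq.~(\ref{extremal}). Then $\Phi$ is smooth up to the real axis, vanishes at infinity, and satisfies $0\leq\Im\Phi\leq1$. On the real axis
\begin{equation}
\Im\Phi=\rho,\qquad \Re\Phi(J)=-\frac1\pi\int\rho'(x)\ln|x-J|\,dx .
\end{equation}
For $J$ in a layer, that layer contributes to $\Re\Phi$ a term of modulus at least $\pi^{-1}\ln(1/\ell)$, and the other layers contribute $O(1)$. For small $\ell$ we thus have $\Re\Phi\neq0$ wherever $0<\rho<1$.

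Since $\beta<\pi$, the function $h$ of Eq.~(\ref{extremal}) is finite and has $\Im h\geq0$. Put $a_*=(1+ih)/(1-ih)$, which satisfies $a_*(-\bar J)=\overline{a_*(J)}$. Its zeros are the solutions of
\begin{equation}
\Phi(J)=i\,\frac{\pi-2\gamma}{\beta}.
\end{equation}
The ratio $(\pi-2\gamma)/\beta$ is positive and strictly decreasing in $\gamma$. After an arbitrarily small increase of $\gamma$, with $s$ and $\beta$ changed accordingly, the right side differs from $i$ and from the countably many critical values of $\Phi$. Then $a_*$ has no real zeros, and its other zeros are simple. They are finite in number because $a_*\to1$ at infinity. On the real axis,
\begin{equation}
1-|a_*|^2=\frac{4\,\Im h}{|h+i|^2},\qquad \Im h=\frac{s\sin\beta\rho}{\cosh(\beta\Re\Phi)+\cos\beta\rho}.
\end{equation}
So $1-|a_*|^2$ is $\xi^2$ times a smooth positive function. Hence $b=\sqrt{1-|a_*|^2}$ is smooth, even, compactly supported and less than $1$.

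The theorem now gives a real Schwartz function $u$ whose coefficient $a$ has the same zeros as $a_*$, the same modulus on the real axis, and the same limit at infinity. The maximum principle, applied to $a/a_*$ and its reciprocal, gives $a=a_*$. On $K$ we have $V=\beta\rho=\beta$. By Eq.~(\ref{equiv}), and because $\gamma$ was increased, $Q_\chi$ exceeds the required level there by a positive margin.

The proof of Eq.~(\ref{trace}) also applies to Schwartz functions. Since $y\Phi(iy)\to(i/\pi)\int\rho$, it gives $\mathcal E=(4s\beta/\pi)\int\rho$, which is as close to the value in Eq.~(\ref{energy}) as we wish. Finally, cutting $u$ off outside a long interval does not increase the energy. By Duhamel's formula it changes $a$ on the real axis by at most the $L^1$ norm of the removed tails, which the margin absorbs.

\section{Weak multitone pulses}
\label{app:tones}

We use a time-dependent form of Bloch's perturbation expansion \cite{Bloch} for $\hat H=\hat D+\delta f\hat X$. Let $P$ project on the span of the empty and full states, so that $\hat DP=0$. Put $W_0=P$ and, for $n=1,\dots,N$,
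\begin{equation}
\label{recursion}
\Lambda_n=fP\hat XW_{n-1},\qquad (i\partial_t-\hat D)W_n=f(1-P)\hat XW_{n-1}-\sum_{m=1}^{n-1}W_{n-m}\Lambda_m .
\end{equation}
We solve the second equation by dividing each term $e^{-i\lambda t}\ket S$ on its right side by $E(S)+\lambda$. Only nonempty proper subsets $S$ occur, and $\lambda$ is a sum of $n$ frequencies of $f$, so $|\lambda|<e_0$. All $W_n$ and $\Lambda_n$ are therefore trigonometric polynomials, bounded uniformly on $K$, and $PW_n=0$ for $n\geq1$.

With $W=\sum_n\delta^nW_n$ and $\Lambda=\sum_n\delta^n\Lambda_n$, Eq.~(\ref{recursion}) gives $i\dot W+W\Lambda-\hat HW=O(\delta^{N+1})$. Let $v$ solve $i\dot v=\Lambda v$ in the range of $P$. Then $Wv$ solves the Schr\"odinger equation with residual $O(\delta^{N+1})\|v\|$, and $\|v\|\leq\|Wv\|$. By Gronwall's inequality $Wv$ stays bounded up to $T=\tau/\delta^N$. By Duhamel's formula, the exact propagator maps $v(0)$ to $v(T)+O(\delta)$.

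The recursion commutes with $\hat\Pi$, so $\Lambda_n=\alpha_n(t)+\kappa_n(t)\hat\Pi$ on the range of $P$. Induction on $n<N$ shows that $\kappa_n=0$ and that $W_n\ket\emptyset$ involves only sets with $|S|\leq n$. The sum over $m$ in Eq.~(\ref{recursion}) then involves only $|S|<n$. The components with $|S|=n$ are thus obtained by raising one spin at each step. It follows that the time average of $\kappa_N$ is the expression (\ref{kappa}). This average is real: the substitution $\nu_j\to-\nu_{N+1-j}$, $S_j\to S_{N-j}^{\,c}$ preserves the product of denominators and conjugates the product of the $f_\nu$.

The matrices $\Lambda(t)$ commute with one another, and $\delta^N\int_0^T\kappa_N\,dt=\tau\kappa+O(\delta^N)$. Hence $v(T)=z\,e^{-i\tau\kappa\hat\Pi}v(0)+O(\delta)$ for a scalar $z$, and unitarity of the exact propagator gives $|z|=1+O(\delta)$. This is the statement used in Sec.~\ref{sec:many}.

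For $N=2$ the right side of the equation for $W_2$ vanishes. The argument then only requires $|\nu|\notin K$. For $f=\cos\nu t$ we find $\kappa=J/(J^2-\nu^2)$ if $\nu>0$, and $\kappa=2/J$ if $\nu=0$. The state $\ket{00}-\ket{11}$ is stationary, so $\ket{00}+\ket{11}$ is multiplied by $e^{-2i\tau\kappa}$ up to an error $O(\delta)$. By unitarity the propagator of Eq.~(\ref{AB}) is diagonal up to $O(\delta)$. Concatenating such tones produces every phase in Eq.~(\ref{cone}).

\section{Flipping one spin by a chirp}
\label{app:chirp}

Fix a connected graph with $N\geq3$, a set $S$ and a spin $i\notin S$. Put $S'=S\cup\{i\}$ and $g=E(S')-E(S)$. We apply $\Omega=8\delta\cos\varphi(t)$ with slowly varying frequency $\nu=\dot\varphi$. On the functions $\ket{R,n}=e^{in\varphi}\ket R$ consider the Floquet operator $\mathcal F_0+\delta Y$, where
\begin{equation}
\mathcal F_0=\hat D-i\nu\partial_\varphi,\qquad Y=2\cos\varphi\,\hat X .
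\end{equation}
The eigenvalues of $\mathcal F_0$ are $-E(R)+n\nu$. The levels $\ket{S,0}$ and $\ket{S',1}$ cross at $\nu=g$. Let $P$ now project on these two levels.

Another level meets the crossing only if $E(R)-E(S)-ng=0$. This is a linear form in the edge couplings. In it, $E(R)-E(S)$ has coefficients $\pm1$ exactly on the edges leaving the symmetric difference of $R$ and $S$, and $g$ has coefficients $\pm1$ exactly on the edges at $i$. By connectedness, the form vanishes identically only for the two crossing levels and their complements $\ket{S^c,0}$ and $\ket{S'^c,1}$.

Two applications of $Y$ cannot reach these complements from the range of $P$. For $N\geq4$ they are at least three spin flips away. For $N=3$ they have the opposite parity of $|R|+n$, which $Y$ preserves. We exclude the hyperplanes given by the finitely many other levels reached in at most two steps. Let $\mathbf J^\circ$ lie outside them, and write $g^\circ=g(\mathbf J^\circ)$. For small $\Delta>0$, those levels stay uniformly separated from the crossing pair when $|\nu-g^\circ|\leq2\Delta$ and $\mathbf J$ lies in a small compact neighborhood of $\mathbf J^\circ$, on which $|g-g^\circ|\leq\Delta$.

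Set $\Lambda_0=P\mathcal F_0P$ and $\Lambda_1=PYP$. The separation allows us to solve
\begin{equation}
\mathcal F_0W_1-W_1\Lambda_0=-(1-P)YP,\qquad \mathcal F_0W_2-W_2\Lambda_0=-(1-P)YW_1+W_1\Lambda_1
\end{equation}
smoothly in $\nu$, with $PW_1=PW_2=0$. Put $\Lambda_2=PYW_1$, $W=P+\delta W_1+\delta^2W_2$ and $\Lambda=\Lambda_0+\delta\Lambda_1+\delta^2\Lambda_2$. Then $(\mathcal F_0+\delta Y)W-W\Lambda=O(\delta^3)$. Here $\Lambda_1=\sigma_x$, and $\Lambda_2$ is real and diagonal because two flips cannot connect $S$ to $S'$. Thus $\Lambda$ is Hermitian, and its gap $\Gamma$ is at least a positive constant times $\delta+|\nu-g|$.

Sweep $\nu$ linearly from $g^\circ-2\Delta$ to $g^\circ+2\Delta$ in time $T=\delta^{-5/2}$, and let $i\dot v=\Lambda v$. The function $Wv$, evaluated at $\varphi=\varphi(t)$, solves the Schr\"odinger equation with residual $O(\delta^3+\delta/T)$. The accumulated error is $O(\delta^{1/2})$. The adiabatic theorem \cite{JRS} bounds the deviation of $v$ from the instantaneous eigenspace in which it starts by a constant times
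\begin{equation}
\max_t\frac{\|\dot\Lambda\|}{\Gamma^2}+\int_0^T\left(\frac{\|\ddot\Lambda\|}{\Gamma^2}+\frac{\|\dot\Lambda\|^2}{\Gamma^3}\right)dt=O\left(\frac1{T\delta^2}\right)=O(\delta^{1/2}).
\end{equation}
Up to $O(\delta)$, the eigenvector which starts at $\ket{S,0}$ ends at $\ket{S',1}$. The pulse therefore maps $\ket S$ to $\ket{S'}$, up to a phase and an error $O(\delta^{1/2})$, uniformly on the neighborhood. Applying $N$ such chirps in succession, and intersecting the $N$ neighborhoods, takes the empty state to the full one.

\begin{thebibliography}{99}
\bibitem{Alicki} R. Alicki and M. Fannes, Phys. Rev. E \textbf{87}, 042123 (2013).
\bibitem{Campaioli} F. Campaioli, S. Gherardini, J. Q. Quach, M. Polini, and G. M. Andolina, Rev. Mod. Phys. \textbf{96}, 031001 (2024).
\bibitem{Le} T. P. Le, J. Levinsen, K. Modi, M. M. Parish, and F. A. Pollock, Phys. Rev. A \textbf{97}, 022106 (2018).
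\bibitem{Mazzoncini} F. Mazzoncini, V. Cavina, G. M. Andolina, P. A. Erdman, and V. Giovannetti, Phys. Rev. A \textbf{107}, 032218 (2023).
\bibitem{EPS} V. Evangelakos, E. Paspalakis, and D. Stefanatos, \emph{Fast charging of an Ising spin pair quantum battery using optimal control}, arXiv:2412.17087.
\bibitem{EPS2} V. Evangelakos, E. Paspalakis, and D. Stefanatos, \emph{Rapid charging of a two-qubit quantum battery by transverse field amplitude and phase control}, Quantum Sci. Technol. \textbf{10} (2025).
\bibitem{Li} J.-S. Li and N. Khaneja, Phys. Rev. A \textbf{73}, 030302(R) (2006).
\bibitem{Beauchard} K. Beauchard, J.-M. Coron, and P. Rouchon, Commun. Math. Phys. \textbf{296}, 525 (2010).
\bibitem{Robin} R. Robin, N. Augier, U. Boscain, and M. Sigalotti, J. Differ. Equ. \textbf{318}, 414 (2022).
\bibitem{Liang} R. Liang, U. Boscain, and M. Sigalotti, \emph{Ensemble control of $n$-level quantum systems with a scalar control}, arXiv:2501.12357.
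\bibitem{Yuan} Y.-Y. Yuan, X.-L. Yin, J.-F. Huang, and J.-Q. Liao, \emph{Chirp-stabilized charging of a two-level quantum battery}, arXiv:2611.23712.
\bibitem{Twist} \emph{Self-trapping and guaranteed charge of a one-axis-twisting quantum battery under an uncertain drive}, arXiv:2612.24111.
\bibitem{Jandura} S. Jandura, J. D. Thompson, and G. Pupillo, PRX Quantum \textbf{4}, 020336 (2023).
\bibitem{Bataille} E. Bataille, G. Nomura, and M. Endres, \emph{Detuning- and Stark-robust Rydberg gates}, arXiv:2608.27426.
\bibitem{Fano} R. M. Fano, J. Franklin Inst. \textbf{249}, 57 and 139 (1950).
\bibitem{Gustafsson} M. Gustafsson and D. Sj\"oberg, New J. Phys. \textbf{12}, 043046 (2010).
\bibitem{Bernland} A. Bernland, A. Luger, and M. Gustafsson, J. Phys. A \textbf{44}, 145205 (2011).
\bibitem{Rourke} D. E. Rourke and P. G. Morris, J. Magn. Reson. \textbf{99}, 118 (1992).
\bibitem{Epstein} C. L. Epstein, J. Magn. Reson. \textbf{167}, 185 (2004).
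\bibitem{Boole} G. Boole, Philos. Trans. R. Soc. London \textbf{147}, 745 (1857).
\bibitem{McCall} S. L. McCall and E. L. Hahn, Phys. Rev. \textbf{183}, 457 (1969).
\bibitem{FT} L. D. Faddeev and L. A. Takhtajan, \emph{Hamiltonian Methods in the Theory of Solitons} (Springer, Berlin, 1987).
\bibitem{Bloch} C. Bloch, Nucl. Phys. \textbf{6}, 329 (1958).
\bibitem{JRS} S. Jansen, M.-B. Ruskai, and R. Seiler, J. Math. Phys. \textbf{48}, 102111 (2007), Theorem 3.
\end{thebibliography}

\end{document}
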